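# Harmonic Balance in Delayed Negative Cyclic Feedback: A Short Proof of the Frequency Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ring of genes with delayed negative feedback is a basic model of a cellular clock. Hori and Hara (2012) obtained a formula for the frequency of any marginally stable harmonic balance solution of such a ring, assuming that the genes share their kinetic constants. Here we give a short, self-contained proof. We follow one arc of constant loop gain from the imaginary axis to the real axis, and apply the intermediate value theorem to the phase lag along it. No eigenvalue computation, stability region, encirclement count or continuation of roots is needed. The relations for phase, bias and amplitude then follow from single rows of the balance equations. Only the degradation rates need to be common to the genes. Like the original results, ours concern the harmonic balance approximation and not the exact periodic orbit.

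## 1 Introduction

Many cellular rhythms are produced by genes that regulate one another around a loop. Examples are the synthetic Repressilator (Elowitz and Leibler, 2000) and the Hes7 segmentation clock (Hirata et al., 2004). A basic question is how the reaction rates and delays set the period of such a loop.

Harmonic balance addresses this question by keeping only the mean and the first harmonic of each concentration. Rapp (1976) applied it to loops with one nonlinearity. Hori and Hara (2012), building on Iwasaki (2008), treated rings of $N$ genes with a nonlinearity and delays at every gene. Their main result, Theorem 1 of that paper, determines the frequency. The difficulty is that the balance equations fix the phase lag around the loop only as an odd multiple of $\pi$. One has to deduce from marginal stability that the lag is $\pi$ itself.

This fact about characteristic roots has been approached in several ways. Hori and Hara (2012) compare the eigenvalues of a cyclic matrix with a stability region. Related graphical arguments appear in Takada et al. (2012) and Wang et al. (2014). Unstable roots of delay equations can also be counted by the argument principle, as in the Nyquist criterion and in Mahaffy (1982), or followed as a parameter varies (Enciso, 2007; Braverman et al., 2017).

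This paper has two aims: (i) to prove the frequency theorem without these tools, and (ii) to recover the phase and amplitude relations without diagonalizing a matrix. The idea is as follows. The pole on the imaginary axis is joined to the real axis, through the right half plane, by an arc on which the loop gain has modulus one. The lag is zero at the real end of the arc. If it exceeded $\pi$ at the imaginary end, it would equal $\pi$ somewhere in between, and that point would be an unstable pole.

Section 2 recalls the model and the harmonic balance conditions. Section 3 reduces the pole condition to a scalar equation, and Section 4 proves the theorems. Section 5 compares the proof with earlier ones, and Section 6 concludes. The appendices contain two complements that the main proof does not use.

## 2 Model Description and Harmonic Balance Conditions

### 2.1 Dynamical model

We use the setting of Hori and Hara (2012). The mRNA and protein concentrations $r_i$ and $p_i$ obey

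$$\begin{aligned}
\dot r_i(t)&=-a_ir_i(t)+\beta_if_i(p_{i-1}(t-\tau_{p_{i-1}})),\\
\dot p_i(t)&=c_ir_i(t-\tau_{r_i})-b_ip_i(t),
\end{aligned}\tag{1}$$

for $i=1,\dots,N$, where $N\ge1$ and indices are read modulo $N$. The rates $a_i,b_i,c_i,\beta_i$ are positive and the delays are nonnegative. Each $f_i$ is either the increasing function $p^\nu/(1+p^\nu)$ or the decreasing function $1/(1+p^\nu)$, with $\nu>0$. We put $\delta_i=+1$ in the first case and $\delta_i=-1$ in the second. The mean delay per gene is

$$\tau:=\frac1N\sum_{i=1}^N(\tau_{r_i}+\tau_{p_i}).$$

**Assumption 1.** *The feedback is negative: $\delta_1\delta_2\cdots\delta_N=-1$.*

**Assumption 2.** *The degradation rates are common: $a_i=a$ and $b_i=b$ for all $i$.*

Assumption 1 is in force throughout, and Assumption 2 only where stated. Hori and Hara also take the $c_i$ and the $\beta_i$ to be common, which we do not need. Under Assumption 2 we write

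$$T_a:=\frac1a,\quad T_b:=\frac1b,\quad T_A:=\frac{T_a+T_b}{2},\quad Q:=\frac{\sqrt{T_aT_b}}{T_A},\quad \phi(s):=(1+T_as)(1+T_bs).$$

### 2.2 Harmonic balance conditions

Harmonic balance replaces $p_i(t)$ by $x_i+y_i\sin(\varpi t+\varphi_i)$, with frequency $\varpi>0$, bias $x_i>0$ and amplitude $y_i>0$. The nonlinearities are replaced by the describing functions

$$\eta_i:=\frac{R_i^2}{2\pi x_{i-1}}\int_{-\pi}^{\pi}f_i(x_{i-1}+y_{i-1}\sin t)\,dt,$$

$$\xi_i:=\frac{R_i^2}{\pi y_{i-1}}\int_{-\pi}^{\pi}f_i(x_{i-1}+y_{i-1}\sin t)\sin t\,dt,$$

where $R_i^2:=c_i\beta_i/(a_ib_i)$. If the sinusoid is allowed to become negative, $f_i(p)$ may be read as $f_i(|p|)$ or as $f_i(\max\{p,0\})$. The proofs hold with either convention.

Let $H(s)$ be the diagonal matrix with entries

$$h_i(s):=\frac{e^{-s(\tau_{r_i}+\tau_{p_i})}}{(1+s/a_i)(1+s/b_i)}.$$

Let $K_0$ and $K_1$ be the $N\times N$ matrices with $\eta_i$ and $\xi_i$, respectively, in position $(i,i-1)$ and zeros elsewhere. Put $\mathcal H_\bullet(s):=(I-H(s)K_\bullet)^{-1}$ for $\bullet=0,1$. Let $\boldsymbol x$ and $\boldsymbol y$ be the vectors with entries $x_i$ and $y_ie^{j(\varphi_i-\varpi\tau_{p_i})}$, where $j^2=-1$. The predicted oscillation is defined by two conditions.

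> **(C1) Balance.** $\boldsymbol x=H(0)K_0\boldsymbol x$ and $\boldsymbol y=H(j\varpi)K_1\boldsymbol y$.
>
> **(C2) Marginal stability.** $\mathcal H_0$ has a pole at $0$, $\mathcal H_1$ has poles at $\pm j\varpi$, and all their other poles have negative real part.

The theorems of Hori and Hara (2012) describe the "expected" profile. By their Section 3.2 and Proposition 1, this means the profile of any solution of (C1) and (C2). We state the theorems in that form.

## 3 Reduction to a Scalar Equation

In this section we describe the poles of $\mathcal H_1$ by a gain and a phase. Let $T_1,\dots,T_{2N}$ list the numbers $1/a_i$ and $1/b_i$, and set

$$G(s):=\prod_{i=1}^N\frac1{h_i(s)}=e^{N\tau s}\prod_{k=1}^{2N}(1+T_ks),\qquad \kappa:=-\prod_{i=1}^N\xi_i .$$

For $\sigma,\omega\ge0$ we have $G(\sigma+j\omega)=M(\sigma,\omega)e^{j\Theta(\sigma,\omega)}$, where

$$\begin{aligned}
M(\sigma,\omega)&:=e^{N\tau\sigma}\prod_{k=1}^{2N}\sqrt{(1+T_k\sigma)^2+T_k^2\omega^2},\\
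\Theta(\sigma,\omega)&:=N\tau\omega+\sum_{k=1}^{2N}\arctan\frac{T_k\omega}{1+T_k\sigma}.
\end{aligned}\tag{2}$$

Both functions are continuous. The modulus $M$ is strictly increasing and unbounded in each variable. The lag $\Theta$ is nonnegative and vanishes when $\omega=0$.

**Lemma 1.** *Each $\xi_i$ has the sign $\delta_i$, and hence $\kappa>0$. For $\sigma,\omega\ge0$, the point $\sigma+j\omega$ is a pole of $\mathcal H_1$ if and only if*

$$M(\sigma,\omega)=\kappa\quad\text{and}\quad\Theta(\sigma,\omega)\in\{\pi,3\pi,5\pi,\dots\}.\tag{3}$$

**Proof.** Pairing $t$ with $-t$ shows that $\xi_i$ is a positive multiple of

$$\int_0^\pi\bigl[f_i(x_{i-1}+y_{i-1}\sin t)-f_i(x_{i-1}-y_{i-1}\sin t)\bigr]\sin t\,dt .$$

The integrand has the sign $\delta_i$ on $(0,\pi)$. Assumption 1 then gives $\kappa>0$.

The matrix $I-H(s)K_1$ has no poles in $\operatorname{Re}s\ge0$. The poles of its inverse there are therefore exactly the zeros of

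$$\det(I-H(s)K_1)=1-\prod_{i=1}^Nh_i(s)\xi_i=1+\frac{\kappa}{G(s)}.\tag{4}$$

Condition (3) is the polar form of $G=-\kappa$. □

## 4 Profiles of Oscillations

We now determine the frequency, and then read off the other profiles.

### 4.1 The frequency of oscillations

The following proposition is the central step. It does not use Assumption 2, and its hypothesis is part of (C2).

**Proposition 1.** *Suppose that $\mathcal H_1$ has a pole at $j\varpi$ and no pole with positive real part. Then $\Theta(0,\varpi)=\pi$.*

**Proof.** By (3), $M(0,\varpi)=\kappa$ and $\Theta(0,\varpi)\ge\pi$. For each $\omega\in[0,\varpi]$ we have $M(0,\omega)\le\kappa$, so there is exactly one $\rho(\omega)\ge0$ with

$$M(\rho(\omega),\omega)=\kappa .$$

Moreover, $\rho(\omega)=0$ if and only if $\omega=\varpi$. The graph of $\rho$ is closed and bounded, so $\rho$ is continuous.

The function $\Theta(\rho(\omega),\omega)$ is $0$ at $\omega=0$ and at least $\pi$ at $\omega=\varpi$. Hence it equals $\pi$ at some $\omega_0$. By (3), $\rho(\omega_0)+j\omega_0$ is a pole. The hypothesis forces $\rho(\omega_0)=0$, so $\omega_0=\varpi$ and $\Theta(0,\varpi)=\pi$. □

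The frequency theorem is this identity written in the biological parameters.

**Theorem 1** (Hori and Hara, 2012). *Let Assumptions 1 and 2 hold, and let $(\varpi,\boldsymbol x,\boldsymbol y)$ satisfy (C1) and (C2). Then $\varpi$ is the smallest positive solution $\omega$ of*

$$\omega=\frac1{Q^2}\left(\sqrt{\cot^2\left(\frac\pi N-\omega\tau\right)+Q^2}-\cot\left(\frac\pi N-\omega\tau\right)\right)\frac1{T_A}.\tag{5}$$

**Proof.** For $\omega>0$, let $\alpha(\omega):=\arctan(T_a\omega)+\arctan(T_b\omega)\in(0,\pi)$. Proposition 1 says that

$$\alpha(\varpi)+\varpi\tau=\frac\pi N.\tag{6}$$

Put $w:=T_A\omega$. Since $\alpha(\omega)$ is the argument of $\phi(j\omega)=1-Q^2w^2+2jw$, we have $\cot\alpha(\omega)=(1-Q^2w^2)/(2w)$. As $w>0$, it follows for every real $C$ that

$$w=\frac{\sqrt{C^2+Q^2}-C}{Q^2}\iff Q^2w^2+2Cw-1=0\iff C=\cot\alpha(\omega).$$

Thus $\omega>0$ solves (5) exactly when $\cot(\pi/N-\omega\tau)=\cot\alpha(\omega)$, that is, when

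$$\alpha(\omega)+\omega\tau\in\frac\pi N+\pi\mathbb Z .$$

The left side is positive and strictly increasing in $\omega$. The least positive number on the right is $\pi/N$. By (6), $\varpi$ is the smallest positive solution. □

**Remark 1.** Equation (6) has only one positive solution, so it is convenient for computation. The Hes7 model in Hori and Hara (2012) has $N=1$, $a=0.231\ \text{min}^{-1}$, $b=0.0347\ \text{min}^{-1}$ and $\tau=37$ min. The left side of (6) is about $3.138$ at $0.0522$ rad/min and about $3.143$ at $0.0523$ rad/min. This recovers their period of about 120 min.

### 4.2 The phase of oscillations

Under Assumption 2, row $i+1$ of $\boldsymbol y=H(j\varpi)K_1\boldsymbol y$ reads

$$\phi(j\varpi)\,y_{i+1}e^{j\varphi_{i+1}}=\xi_{i+1}\,y_ie^{j\varphi_i}\,e^{-j\varpi(\tau_{r_{i+1}}+\tau_{p_i})},\tag{7}$$

after the common factor $e^{-j\varpi\tau_{p_{i+1}}}$ is cancelled. The argument of this equation gives the phase.

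**Theorem 2** (Hori and Hara, 2012). *Under the hypotheses of Theorem 1,*

$$\varphi_{i+1}-\varphi_i\equiv\left(Z_i-\frac1N\right)\pi-\varpi\,\Delta\tau_i\pmod{2\pi}$$

*for every $i$, where $Z_i:=(1-\delta_{i+1})/2$ and $\Delta\tau_i:=\tau_{r_{i+1}}+\tau_{p_i}-\tau$.*

**Proof.** Take arguments in (7). We have $\arg\xi_{i+1}=Z_i\pi$ by Lemma 1, and $\arg\phi(j\varpi)=\pi/N-\varpi\tau$ by (6). □

### 4.3 The bias and amplitude of oscillations

The modulus of the same equation gives the amplitude.

**Theorem 3** (Hori and Hara, 2012). *Under the hypotheses of Theorem 1, for every $i$,*

$$\frac{x_{i+1}}{x_i}=\eta_{i+1},\qquad
\frac{y_{i+1}}{y_i}=\frac{|\xi_{i+1}|}{|\phi(j\varpi)|}.$$

*Moreover, $\prod_{i=1}^N\eta_i=1$ and $\bigl|\prod_{i=1}^N\xi_i\bigr|^{1/N}=|\phi(j\varpi)|$.*

**Proof.** Since $H(0)=I$, the first ratio is row $i+1$ of $\boldsymbol x=K_0\boldsymbol x$. The second is the modulus of (7). Multiplying each ratio around the ring gives the last two identities. □

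**Remark 2.** Equation (36b) of Hori and Hara (2012) is printed with $\xi_{i+1}$ in place of $|\xi_{i+1}|$, and without the product sign in one denominator. We have corrected both. The absolute value is needed because $\xi_{i+1}<0$ at a repressed gene.

## 5 Comparison with Earlier Proofs

In this section we identify what is borrowed and what has been removed.

**The original proof.** Hori and Hara (2012) separate the mean delay from $H$ and compute the spectrum of the resulting cyclic matrix (their Lemma 1). They express marginal stability through the image of the right half plane under $\phi(s)e^{s\tau}$ (Lemma 2 and Appendix B). They then select an eigenvalue from the shape of the boundary of that image (Proposition 1). The phase and amplitude results need a circulant similarity, with separate cases for odd and even $N$, and a second spectral computation (Lemmas 3 and 4). None of these steps is used here.

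The determinant (4) does appear in their Appendix A. There the lag is set to $\pi$ without excluding $3\pi,5\pi,\dots$. Proposition 1 supplies that exclusion.

**Scalar proofs.** Starting from (4), one can instead use the Nyquist criterion. This requires the argument principle, a count of the windings of the Nyquist curve, and an indentation or perturbation to handle the roots $\pm j\varpi$ on the contour.

The closest scalar analysis we know is Lemma 3 of Braverman et al. (2017), from which Proposition 1 also follows when $\tau>0$. They list all critical gains, differentiate the roots with respect to the gain, determine the direction of each crossing, and follow the roots as the gain increases. This yields more than is needed here, including the number of unstable roots. The polar form (2) and the monotonicity of $M$ occur in their equation (14) and Claim 1. Our proof keeps the gain fixed, takes no derivative, and produces one root instead of counting all of them.

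**Origin of the ingredients.** Splitting a characteristic equation into gain and phase conditions is classical (Evans, 1950). The curve of unit loop gain is known in control theory as the phase-root locus (Cavicchi, 1996). We claim neither these notions nor the root location result as new. Our contribution is the observation that one application of the intermediate value theorem on this curve replaces the whole stability analysis behind Theorem 1.

## 6 Conclusion

We have given an elementary proof of the frequency formula of Hori and Hara for marginally stable harmonic balance solutions of a negative feedback ring with common degradation rates. Stability forces a total lag of $\pi$, since any larger lag puts a pole on the constant-gain arc inside the right half plane. The frequency formula restates this fact, and the other profiles follow from the rows of (C1). As in the original paper, the theorems do not assert that a harmonic balance solution exists, nor do they bound its distance from a periodic orbit of (1).

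## A Frequency for heterogeneous parameters

Without Assumption 2, Proposition 1 shows that every solution of (C1) and (C2) satisfies

$$\sum_{i=1}^N\left(\arctan\frac{\varpi}{a_i}+\arctan\frac{\varpi}{b_i}\right)+N\tau\varpi=\pi.\tag{8}$$

The left side increases strictly from $0$ as $\varpi$ increases. Its limit exceeds $\pi$ unless $N=1$ and $\tau=0$. Outside that case, (8) has exactly one positive root.

The left side also decreases in every $a_i$ and $b_i$, and does not contain $c_i$ or $\beta_i$. Hence the root increases with every degradation rate and is independent of the synthesis rates. If the degradation rates range over closed intervals of positive numbers, $\varpi$ lies between the roots of (8) for the smallest and the largest rates. This gives the bounds in Proposition 2 of Hori and Hara (2012) for solutions of (C1) and (C2).

## B The converse of Proposition 1

The same two functions show that a solution with lag $\pi$ is always marginally stable.

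**Proposition 2.** *Under Assumption 1, a solution of (C1) satisfies (C2) if and only if (8) holds.*

**Proof.** Necessity is Proposition 1. Suppose that (C1) and (8) hold. By conjugate symmetry, it suffices to examine the points $\sigma+j\omega$ with $\sigma,\omega\ge0$.

Since $\boldsymbol y\neq0$, the determinant (4) vanishes at $j\varpi$. So $j\varpi$ is a pole of $\mathcal H_1$ and $\kappa=M(0,\varpi)$. Any pole $\sigma+j\omega$ of $\mathcal H_1$ satisfies

$$\Theta(0,\omega)\ge\Theta(\sigma,\omega)\ge\pi=\Theta(0,\varpi),$$

and hence $\omega\ge\varpi$. Then $M(\sigma,\omega)=M(0,\varpi)$ forces $\sigma=0$ and $\omega=\varpi$.

Next, $\boldsymbol x=K_0\boldsymbol x$ gives $\prod_i\eta_i=1$, so $\det(I-H(s)K_0)=1-1/G(s)$. This vanishes at the origin. It vanishes nowhere else in the quadrant, because $M>1$ away from the origin.

Finally, these poles are simple, because $G'(s)/G(s)=N\tau+\sum_kT_k/(1+T_ks)$ has positive real part for $\operatorname{Re}s\ge0$. □
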